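\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newcommand\bR{\mathbb{R}}
\newcommand\bT{\mathbb{T}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\cL{\mathcal{L}}
\newcommand\cD{\mathcal{D}}
\newcommand\cP{\mathcal{P}}
\newcommand\ud{\mathrm{d}}
\newcommand\e{\mathrm{e}}
\newcommand\eps{\varepsilon}
\newcommand\ind{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[Classical and singular control across a wall]{Classical and singular stochastic control across a wall:\\ a sharp Dini threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{singular control, finite fuel, controlled volatility, exit times, Bellman equation, removable singularities}

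\begin{document}

\begin{abstract}
We study a uniformly elliptic diffusion in $\bR^d$, $d\ge2$, with bounded, Lipschitz, time-homogeneous coefficients, which is steered by a classical and a singular control. It may jump over a wall, given by the graph of a periodic $C^1$ function, but it must never touch it. We assume that two values of the classical control produce covariance matrices that are $C^2$ and uniformly non-proportional.

We prove that a generic wall can then be avoided for ever, almost surely, with an arbitrarily small amount of fuel. Such walls exist in the class $C^{1,\omega}$, for a concave modulus $\omega$, if and only if $\int_0^1\omega(r)\,\ud r/r=\infty$. For driftless dynamics with state-independent volatility, non-proportionality is necessary as well as sufficient. In that setting we also obtain $C^1$ hypersurfaces, and compact sets of dimension larger than $d-1$, that are removable for Lipschitz subsolutions of the Bellman equation. Neither is possible for the Laplacian.
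\end{abstract}

\maketitle

\section{Introduction}

This paper concerns controlled dynamics of the form
\begin{equation}\label{SDE}
X_t=x+\int_0^t\mu(X_s,\alpha_s)\ud s+\int_0^t\sigma(X_s,\alpha_s)\ud W_s+\xi_t,
\end{equation}
where $\alpha$ is a classical control and $\xi$ is a singular control, whose total variation is the fuel. The process is killed when it touches a closed set $K$. We call $K$ \emph{transparent} if any positive amount of fuel is enough to avoid it for ever with probability one. We ask whether a set that cuts the space in two can be transparent.

The question comes from the framework of De Angelis and Milazzo \cite{DM}. Extending work by Haussmann and Suo \cite{HS} and Ma and Yong \cite{MY}, they prove a dynamic programming principle for problems that combine both types of control, finite fuel, discretionary stopping and the exit time from a Borel set $\mathcal O$. Since $\xi$ can jump, the process can move between components of $\mathcal O$. Before attaching boundary conditions to such a problem, one needs to know which parts of the complement of $\mathcal O$ affect the value at all.

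For a hyperplane the answer is suggested by L\'evy's downcrossing theorem. If the controller jumps over it from distance $\eps$, she has to do so about $1/\eps$ times, and the fuel spent is close to a multiple of the local time. We show that the picture changes for a generic $C^1$ hypersurface, as soon as the controller can alter the shape of the covariance matrix. In the plane, a choice between the covariances $\mathrm{diag}(1,1)$ and $\mathrm{diag}(1,1.01)$ is enough. With no drift, the process then crosses the wall infinitely often, never touches it, and spends as little fuel as we wish. We also find the exact regularity at which this stops being possible, which is the Dini condition on the gradient of the wall.

The analytic counterpart of our question is a Painlev\'e problem. A compact set of finite $(d-1)$-dimensional measure is removable for Lipschitz harmonic functions if and only if it is purely unrectifiable. This is due to David and Mattila \cite{DaM} in the plane and to Nazarov, Tolsa and Volberg \cite{NTV} in general, and the non-removability of rectifiable sets goes back to Calder\'on \cite{Cal}. D\k{a}browski and Tolsa \cite{DT} characterise arbitrary removable compact sets. In particular, for the Laplacian no piece of a $C^1$ hypersurface is removable, and no set of dimension above $d-1$ is. We prove that both statements fail for Lipschitz subsolutions of every uniformly elliptic equation $\inf_\alpha a(\alpha):D^2u=0$ that is not equivalent to a linear one. The removability theorems for fully nonlinear equations that we know of concern much smaller sets, or require extra information on the function or on the position of the singular set. See Labutin \cite{Lab}, Harvey and Lawson \cite{HL}, Caffarelli, Li and Nirenberg \cite{CLN} and Shankar \cite{Sh}.

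The Dini condition is familiar from boundary gradient estimates and the Hopf lemma (Widman \cite{Wid}, Lieberman \cite{Lie}, Apushkinskaya and Nazarov \cite{AN}), and the easy half of our threshold uses the classical barrier. The other half does not follow from the usual counterexamples, in which a barrier is lost at one point. We have to exclude every Lipschitz subsolution with a concave kink on the wall, whatever its values there.

Our method is to build test functions that play the role of occupation densities, in the spirit of the duality of Fleming and Vermes \cite{FV} (see Kurtz and Stockbridge \cite{KS} and Bank and de Feo \cite{BdF} for singular controls). The wall is corrugated at infinitely many scales, as in Nash \cite{Nash}. The densities are modified multiplicatively from one scale to the next. This is related to the construction of singular elliptic measures in \cite{CFK,MMS} and to Ornstein's non-inequality \cite{Orn}. Our Cantor set resembles the nested-disc examples of Astala \cite{Ast}. The main new ingredient is Lemma \ref{lem:cell}. It shows that two operators suffice to reduce the mass on a corrugated wall to \emph{first} order in the slope, and at the same time to move that mass along the wall in a chosen way.

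The paper is organised as follows. Section \ref{sec:not} lists the notation and Section \ref{sec:prob} formulates the problem. The main results are stated in Section \ref{sec:res}. Section \ref{sec:shield} reduces transparency to the existence of certain test functions, which are constructed in Section \ref{sec:wall}. The proofs of the main results are completed in Section \ref{sec:proofs}, and the appendix contains two computations.

\section{Notation and terminology}\label{sec:not}

\begin{itemize}
\item[\bf(a)] We fix $d\ge2$, set $n=d-1$ and write $x=(x',y)\in\bR^n\times\bR$. A \emph{slab} is a set $\{|y|\le R\}$. \emph{Periodic} means $\mathbb Z^n$-periodic in $x'$, and $\bT^n=\bR^n/\mathbb Z^n$.\medskip
\item[\bf(b)] A \emph{wall} is a set $\Gamma_\psi=\{(x',\psi(x')):x'\in\bR^n\}$ with $\psi\in C^1(\bT^n)$.\medskip
\item[\bf(c)] A \emph{modulus} is a continuous, concave, non-decreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. Thus $\omega(r)/r$ is non-increasing. We write $\psi\in C^{1,\omega}(\bT^n)$ if $\nabla\psi$ has modulus of continuity at most a multiple of $\omega$.\medskip
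\item[\bf(d)] For a symmetric matrix $A$ we set $A:D^2=\sum A^{ij}\partial_{ij}$ and $A[\nu]=\langle A\nu,\nu\rangle$. We denote by $\cP$ the open set of pairs of symmetric positive definite matrices that are not multiples of each other.\medskip
\item[\bf(e)] $V_t(\xi)$ is the sum of the variations on $[0,t]$ of the coordinates of $\xi$.\medskip
\item[\bf(f)] Differential inequalities for Lipschitz functions are meant in the sense of distributions.\medskip
\item[\bf(g)] We let $Q_*=(-\frac12,\frac12)^n$ and fix three smooth functions:
\begin{itemize}
\item[(i)] $b\in C_c^\infty(Q_*)$ with $b\not\equiv0$ and $|\nabla b|\le1$;
\item[(ii)] $\chi\in C_c^\infty(2Q_*)$ with $\chi\ge0$ and $\sum_{j\in\mathbb Z^n}\chi(\cdot-j)=1$;
\item[(iii)] $\zeta_0\in C_c^\infty((-1,1);[0,1])$ with $\zeta_0=1$ near $0$.
\end{itemize}
\end{itemize}

\section{Problem formulation}\label{sec:prob}

We use the strong formulation of \cite{DM}, on the time interval $[0,\infty)$. The filtration is the augmented filtration of a $d'$-dimensional Brownian motion $W$. An \emph{admissible control} is a pair $(\alpha,\xi)$, where $\alpha$ is progressively measurable with values in a Borel set $\mathcal K\subseteq\bR^l$, and $\xi$ is adapted, $\bR^d$-valued, left-continuous and locally of bounded variation, with $\xi_0=0$. We set
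\[
a=\tfrac12\sigma\sigma^\top,\qquad \cL^\alpha=a(x,\alpha):D^2+\langle\mu(x,\alpha),\nabla\rangle .
\]

\begin{assumption}[{\bf Dynamics}]\label{A}
The functions $\mu$ and $\sigma$ are bounded, Borel, and Lipschitz in $x$ uniformly in $\alpha$. The matrix $a$ is uniformly positive definite.
\end{assumption}

This assumption holds throughout the paper. It guarantees that \eqref{SDE} has a unique adapted solution for every admissible control.

\begin{assumption}[{\bf Two covariances}]\label{B}
There are $\alpha_1,\alpha_2\in\mathcal K$ such that the functions $a_i=a(\cdot,\alpha_i)$ are $C^2$ and $(a_1,a_2)$ takes values in a compact subset of $\cP$.
\end{assumption}

\begin{definition}
Let $K\subset\bR^d$ be closed. An admissible control \emph{avoids $K$ from $x$} if, almost surely, $X_t\notin K$ for all $t>0$ and $X_{t+}\notin K$ for all $t\ge0$. The set $K$ is \emph{transparent} if, for all $x\notin K$ and $z>0$, some admissible control avoids $K$ from $x$ and satisfies $V_\infty(\xi)\le z$ almost surely.
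\end{definition}

We also consider the finite-fuel problem of \cite{DM}, with no charge per unit of fuel. Given $T>0$ and a Borel set $\mathcal O$, let $\rho=\inf\{t\ge0:X_t\notin\mathcal O\}\wedge T$ and
\[
v_{\mathcal O}(x,z)=\sup\bE\Big[\int_0^{\tau\wedge\rho}f(t,X_t,\alpha_t)\ud t+g_1(\rho,X_\rho)\ind_{\{\rho\le\tau\}}+g_2(\tau,X_\tau)\ind_{\{\rho>\tau\}}\Big].
\]
The supremum is over stopping times $\tau\le T$ and admissible controls with $V_T(\xi)\le z$.

\section{Main results}\label{sec:res}

The first theorem identifies the regularity that forces a wall to cost fuel.

\begin{theorem}[{\bf Dini threshold}]\label{thm:dini}
Let $\omega$ be a modulus.
\begin{itemize}
\item[(i)] If $\int_0^1\omega(r)\,\ud r/r=\infty$ and Assumption \ref{B} holds, then the functions $\psi\in C^{1,\omega}(\bT^n)$ for which $\Gamma_\psi$ is transparent are dense in $C^1(\bT^n)$.
\item[(ii)] If $\int_0^1\omega(r)\,\ud r/r<\infty$, then no wall $\Gamma_\psi$ with $\psi\in C^{1,\omega}(\bT^n)$ is transparent.
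\end{itemize}
\end{theorem}

Transparent walls are typical, and they need not be tailored to the dynamics.

\begin{theorem}[{\bf Generic walls}]\label{thm:gen}
There is a dense $G_\delta$ set $\mathcal G\subset C^1(\bT^n)$ such that, for $\psi\in\mathcal G$, the wall $\Gamma_\psi$ is transparent for all dynamics satisfying Assumptions \ref{A} and \ref{B}.
\end{theorem}

For driftless, state-independent dynamics, Assumption \ref{B} is exactly what is needed.

\begin{theorem}[{\bf Dichotomy}]\label{thm:dich}
Let $\mu=0$ and $\sigma=\sigma(\alpha)$. The following are equivalent:
\begin{itemize}
\item[(i)] the matrices $a(\alpha)$, $\alpha\in\mathcal K$, are not all proportional;
\item[(ii)] some wall is transparent;
\item[(iii)] some compact set of Hausdorff dimension larger than $d-1$ is transparent.
\end{itemize}
\end{theorem}

We record one consequence for value functions and one for the Bellman equation.

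\begin{corollary}[{\bf Value functions}]\label{cor:val}
Let $\Gamma$ be a transparent wall. Let $f,g_1,g_2$ be bounded, Borel, and uniformly continuous in $x$, uniformly in the other variables. If $g_1\le g_2$, then
\[
v_{\bR^d\setminus\Gamma}(x,z)=v_{\bR^d}(x,z)\qquad\text{for all $x\notin\Gamma$ and $z>0$.}
\]
\end{corollary}

\begin{corollary}[{\bf Removable singularities}]\label{cor:pde}
Let $\mu=0$ and $\sigma=\sigma(\alpha)$, with the matrices $a(\alpha)$ not all proportional. The transparent sets $K$ in Theorems \ref{thm:dini}(i), \ref{thm:gen} and \ref{thm:dich}(iii) can be chosen with the following property. If $u$ is Lipschitz on an open set $D$ and $\inf_\alpha a(\alpha):D^2u\ge0$ in $D\setminus K$ in the viscosity sense, then the same inequality holds in $D$.
\end{corollary}

\begin{remark}
Corollary \ref{cor:pde} is about subsolutions, which are the functions relevant to avoidance, and it makes no claim about supersolutions. We do not give a geometric characterisation of all transparent sets.
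\end{remark}

The positive results rest on two steps:
\begin{enumerate}
\item a closed null set in a slab is transparent if it admits test functions that we call shields (Section \ref{sec:shield});
\item suitably corrugated walls admit shields (Section \ref{sec:wall}).
\end{enumerate}

\section{Shields and barriers}\label{sec:shield}

Given matrix fields $a_1,a_2$, we write
\[
L_i=a_i(x):D^2,\qquad \mathsf Tg=(L_2g,\,-L_1g).
\]
Up to and including Proposition \ref{prop:transp}, $a_1$ and $a_2$ are those of Assumption \ref{B} whenever they appear.

\begin{definition}
A closed set $K$ is \emph{shielded} if the following holds for every ball $B$ of radius $\frac14$ and every $\eps>0$. There are $g\in C^\infty(\bR^d)$ and $\zeta\in C^1(\bR^d;[0,1])$, with $\zeta=1$ near $K$, such that $m=(m_1,m_2)=(1,1)+\mathsf Tg$ satisfies
\[
m_1,m_2\ge0\ \text{ on }B,\qquad \|g\|_{W^{2,1}(B)}+\|\zeta m\|_{W^{1,1}(B)}\le\eps .
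\]
\end{definition}

For constant coefficients $L_1m_1+L_2m_2=0$. One may think of $m_i$ as the density of the time spent using $\alpha_i$, and of $\|\zeta m\|_{W^{1,1}}$ as the fuel needed to remove that density from $K$. The proofs do not use this interpretation.

\begin{lemma}\label{lem:ext}
Let $K$ be shielded, let $u$ be Lipschitz on an open set $D$, and let $\lambda\ge0$. If $L_iu\ge-\lambda$ in $D\setminus K$ for $i=1,2$, then $(L_1+L_2)u\ge-2\lambda$ in $D$.
\end{lemma}

\begin{proof}
It suffices to test with $0\le\varphi\in C_c^\infty(B\cap D)$, where $B$ has radius $\frac14$. Below, $F$ is supported in $\operatorname{supp}\varphi$ and $C$ is independent of $F$ and $\eps$. One integration by parts gives
\begin{equation}\label{pair}
|\langle L_iu,F\rangle|\le C\|F\|_{W^{1,1}},
\end{equation}
so the pairing extends to $F\in C^1$. Put $\Theta=a_1^{ij}a_2^{kl}-a_2^{ij}a_1^{kl}$. For smooth $F$, summing over $i,j,k,l$,
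\[
\langle L_1u,L_2F\rangle-\langle L_2u,L_1F\rangle=\int u\,\big(\Theta\,\partial_{ijkl}F+2\,\partial_i\Theta\,\partial_{jkl}F+\partial_{ij}\Theta\,\partial_{kl}F\big).
\]
The first sum vanishes by antisymmetry. In the second we move $\partial_j$ onto $u\,\partial_i\Theta$. Hence the expression is bounded by $C\|F\|_{W^{2,1}}$.

Take $g,\zeta,m$ from the definition and apply this with $F=\varphi g$. Since $\|L_i(\varphi g)-\varphi L_ig\|_{W^{1,1}}\le C\eps$, we obtain from \eqref{pair}
\[
\langle(L_1+L_2)u,\varphi\rangle\ge\sum_i\langle L_iu,\varphi m_i\rangle-C\eps\ge\sum_i\langle L_iu,\varphi(1-\zeta)m_i\rangle-C\eps .
\]
The functions $\varphi(1-\zeta)m_i$ are non-negative and supported in $D\setminus K$. So the last sum is at least $-\lambda\int\varphi(m_1+m_2)\ge-2\lambda\int\varphi-C\eps$. Let $\eps\to0$.
\end{proof}

To pass from this lemma to controls we use the discounted price of avoidance,
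\[
\pi_K(x)=\inf\Big\{\bE\int_{[0,\infty)}\e^{-t}\ud V_t(\xi)\,:\ (\alpha,\xi)\text{ avoids $K$ from $x$}\Big\},\qquad x\in\bR^d .
\]
An admissible control is a non-anticipating functional of the Brownian path (see \cite[Section 5]{DM}). It can therefore be started at any finite stopping time and run on the subsequent Brownian increments. We only concatenate countably many controls, so no measurable selection is needed.

\begin{lemma}\label{lem:restart}
Suppose that $\pi_K\equiv0$ and let $z>0$. From any finite stopping time, and any position in $\bR^d$ known at that time, $K$ can be avoided for ever with total fuel at most $z$. In particular, $K$ is transparent.
\end{lemma}

\begin{proof}
Put $z_j=2^{-j-1}z$ for $j\ge1$. By Markov's inequality, from every rational point there is a control avoiding $K$ with $\bP(V_{1+}(\xi)>z_j)\le2^{-j}$. At stage $j$ we jump to a rational point, using fuel at most $z_j$, and follow that control for the time
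\[
s_j=1\wedge\inf\{t\ge0:V_{t+}(\xi)>z_j\}.
\]
The jump that the control would make at the end of the stage is omitted. If $s_j=0$, the stage is void and nothing is done.

By left-continuity, stage $j$ uses fuel at most $2z_j$, and $\sum_j2z_j=z$. By the Borel--Cantelli lemma, $s_j=1$ for all large $j$, so the stages cover the whole time axis. On each non-void stage the process avoids $K$.
\end{proof}

\begin{proposition}\label{prop:transp}
Under Assumption \ref{B}, a shielded set $K$ that is Lebesgue-null and contained in a slab is transparent.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:restart}, it is enough to show that $\pi=\pi_K$ vanishes.

\textit{Step 1}. (\textit{$\pi$ is bounded and Lipschitz}). Let $K\subset\{|y|<R\}$. We can jump into $\{|y|\ge R+1\}$ at time $0$, and then jump outwards by $1$ whenever $|y|$ reaches $R$. As the coefficients are bounded, the discounted cost is bounded uniformly in $x$. A control for $x$ can be used from $\tilde x$ by adding the initial jump $x-\tilde x$, so $\pi$ is Lipschitz.

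\textit{Step 2}. (\textit{$\cL^{\alpha_i}\pi\ge\pi$ outside $K$}). Take a closed ball centred at $x$ and disjoint from $K$. Let $X$ be driven by $(\alpha_i,0)$, let $\mathsf P_t$ be its semigroup, and let $\theta$ be the minimum of $t$ and the exit time from the ball. At time $\theta$ we can jump to a point of a fine finite net and continue with a nearly optimal control. Hence $\pi(x)\le\bE[\e^{-\theta}\pi(X_\theta)]$. Since $\bP(\theta<t)=o(t)$, we get
\[
\e^{-t}\mathsf P_t\pi\ge\pi-o(t)\quad\text{locally uniformly outside $K$.}
\]
For a test function $\varphi$, the Kolmogorov equation gives $\int\varphi(\mathsf P_t\pi-\pi)=\int_0^t\int\mathsf P_s\pi\,(\cL^{\alpha_i})^*\varphi\,\ud x\,\ud s$, and $(\cL^{\alpha_i})^*\varphi$ is bounded. Dividing by $t$ and letting $t\to0$ proves the claim.

\textit{Step 3}. (\textit{conclusion}). Put $\cL=\frac12(\cL^{\alpha_1}+\cL^{\alpha_2})$. By Steps 1 and 2, $L_i\pi$ is bounded below outside $K$. By Lemma \ref{lem:ext}, $\cL\pi-\pi$ is bounded below on $\bR^d$. It is therefore a measure whose negative part is absolutely continuous. It is non-negative outside the null set $K$, hence everywhere.

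Let $\phi(x)=C+(1+|x|^2)^{1/2}$, with $C$ so large that $\cL\phi\le\phi$. The weak maximum principle \cite[Theorem 8.1]{GT} on large balls gives $\pi\le\eps\phi$ for every $\eps>0$.
\end{proof}

The next lemma is the tool for the opposite direction.

\begin{lemma}\label{lem:barrier}
Let $K$ be closed and let $u$ be bounded and Lipschitz on $\bR^d$, with $\{u>0\}$ contained in a slab. Suppose that on $\{u>0\}\setminus K$ the function $u$ is $C^2$ and $\cL^\alpha u\ge0$ for all $\alpha$. If $u(x)>0$ for some $x\notin K$, then $K$ is not transparent.
\end{lemma}

\begin{proof}
Let a control avoid $K$ from $x$ with $V_\infty(\xi)\le z$, and put $\theta=\inf\{t:u(X_{t+})\le u(x)/2\}$. The last coordinate of $X-\xi$ has bounded drift and non-degenerate volatility, so it leaves every bounded interval. Thus $\theta<\infty$. Set
\[
\theta_j=\theta\wedge j\wedge\inf\{t:\operatorname{dist}(X_{t+},K)\le1/j\text{ or }|X_{t+}|\ge j\}.
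\]
On $[0,\theta_j]$ the process stays in a compact subset of $\{u>0\}\setminus K$. We apply It\^o's formula and bound all terms due to $\xi$, including the jumps, by the Lipschitz constant. This gives $\bE[u(X_{\theta_j+})]\ge u(x)-z\operatorname{Lip}(u)$.

The set $\{X_t,X_{t+}:t\le\theta\}$ is compact and disjoint from $K$, so $\theta_j=\theta$ for all large $j$. Hence $z\operatorname{Lip}(u)\ge u(x)/2$, and $z$ cannot be arbitrarily small.
\end{proof}

\section{Construction of the walls}\label{sec:wall}

This section proves the following proposition, which is the core of the paper.

\begin{proposition}\label{prop:wall}
Let $\Pi\subset\cP$ be compact, let $\psi_0\in C^\infty(\bT^n)$, and let $\omega$ be a modulus with $\int_0^1\omega(r)\ud r/r=\infty$. There is $\psi\in C^{1,\omega}(\bT^n)$, arbitrarily close to $\psi_0$ in $C^1$, with the following property. For every periodic Lipschitz map $(a_1,a_2):\bR^d\to\Pi$ and every $\eps>0$ there is $g\in C_c^\infty(\bT^n\times\bR)$ such that $m=(1,1)+\mathsf Tg$ satisfies
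\begin{equation}\label{goal}
m_1,m_2>0,\qquad\|g\|_{W^{2,1}(\bT^n\times\bR)}<\eps,\qquad\int_{\bT^n}(m_1+m_2)(x',\psi(x'))\,\ud x'<\eps .
\end{equation}
\end{proposition}

Here is the idea. A corrugation of slope $s$ lets us reduce the mass of $m$ on the wall by a factor $1-cs$, so we want the slopes at successive scales to have infinite sum. For $\psi$ to lie in $C^{1,\omega}$ these slopes must cancel, and we enforce this by damping the corrugations wherever they begin to add up. We then move the mass of $m$ along the wall, towards the places where there has been little damping.

The next lemma provides both operations at unit scale. For $A=(A_1,A_2)\in\cP$ we write $\Lambda_i=A_i:D^2$, $\gamma_i=A_i^{dd}$ and $\gamma=\gamma_1+\gamma_2$. For $F\in C_c^\infty(\bR^d)$ and $\varphi\in C^1(\bR^n)$ we set
\[
I_A(F,\varphi)=\int_{\bR^n}\big(A_1[\nu]\,\Lambda_2F-A_2[\nu]\,\Lambda_1F\big)(w,\varphi(w))\,\ud w,\qquad\nu=(-\nabla\varphi(w),1).
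\]

\begin{lemma}\label{lem:cell}
Let $\Pi'\subset\cP$ be compact. There are $c_0\in(0,1)$ and $C_0>0$ with the following property. For all $A\in\Pi'$ and $\eta\in\bR^n$ with $|\eta|\le1$, there are
\[
G\in C_c^\infty(Q_*\times(-1,1)),\qquad H\in C_c^\infty(2Q_*\times(-1,1)),\qquad h,q\in C_c^\infty(Q_*),
\]
with $C^4$ norms at most $C_0$, such that:
\begin{itemize}
\item[(i)] $|\Lambda_iG|\le\frac14$ on $\bR^d$ for $i=1,2$;
\item[(ii)] on $\{y=0\}$ we have $\Lambda_2G=-\Lambda_1G=h$ and $\Lambda_1H+\Lambda_2H=2\chi$;
\item[(iii)] $\int h=0$ and $\int h\,\langle\eta,\nabla b\rangle\le-c_0|\eta|^2$;
\item[(iv)] $q$ is orthogonal to affine functions, $\int qb\le-c_0$, and for $\|\varphi\|_{C^1(2Q_*)}\le1$
\[
\Big|I_A(G,\varphi)-\gamma\int q\varphi\Big|+|I_A(H,\varphi)|\le C_0\|\varphi\|_{C^1(2Q_*)}^2 .
\]
\end{itemize}
\end{lemma}

The proof is an explicit computation, given in Appendix \ref{app:cell}.

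\begin{proof}[{\bf Proof of Proposition \ref{prop:wall}}]
Let $J_p$ be the shear $(x',y)\mapsto(x',y-\langle p,x'\rangle)$. We apply Lemma \ref{lem:cell} to
\[
\Pi'=\big\{(J_pA_1J_p^\top,J_pA_2J_p^\top):A\in\Pi,\ |p|\le\|\nabla\psi_0\|_\infty+1\big\}.
\]
We choose, in this order, a small $\delta\le\frac1{10}$, a large $N$ and a small $r_0$, and we put $\kappa=N^{-1/4}$. Constants $C$, and those implied by $O(\cdot)$, depend only on $d$, $\Pi$, $\|\nabla\psi_0\|_\infty$ and the functions in item {\bf(g)} of Section \ref{sec:not}.
\medskip

\textit{Step 1}. (\textit{the scales}). Since the Dini integral diverges, $\omega(r)/r\to\infty$ as $r\to0$. Let $r_0\le\frac14$ be a power of $2$ with $\omega(r_0)\le1/N$ and $\omega(r_0)/r_0\ge N\|D^2\psi_0\|_\infty$. Write $\omega_k=\omega(r_k)$, and let $r_{k+1}$ be the largest power of $2$ below $r_k$ with $\omega_{k+1}/r_{k+1}\ge N\omega_k/r_k$. Then
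\begin{equation}\label{scales}
r_{k+1}\le r_k/N,\qquad\omega_k\le1/N,\qquad\omega_k\downarrow0,\qquad\sum_k\omega_k=\infty .
\end{equation}
For the last claim, note that $\omega(r)\le N\omega_kr/r_k$ for all dyadic $r\in(r_{k+1},r_k]$. So the sum of $\omega(r)$ over those $r$ is at most $2N\omega_k$.
\medskip

\textit{Step 2}. (\textit{the wall}). Let $\cD_k$ be the partition of $\bT^n$ into dyadic cubes of side $r_k$. For $Q\in\cD_k$ with centre $x_Q$, put $w_Q=(x'-x_Q)/r_k$. The \emph{children} of $Q$ are the cubes of $\cD_{k+1}$ contained in it. Starting from $\eta_0=0$ and $\psi_0$, we define smooth functions $\eta_k:\bT^n\to\bR^n$ and $\psi_k:\bT^n\to\bR$ as follows. On $Q\in\cD_k$ we set $\eta_Q=\eta_k(x_Q)$, $s_Q=1-|\eta_Q|^2$ and
\[
\eta_{k+1}=\eta_k+\delta s_Q\nabla b(w_Q),\qquad\psi_{k+1}=\psi_k+\delta s_Q\,\omega_kr_k\,b(w_Q).
\]
With $C_1=2(1+\|D^2b\|_\infty)$ and $N$ large, we claim that
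\begin{equation}\label{eta}
|\eta_k|<1\quad\text{and}\quad r_k|\nabla\eta_k|\le C_1\delta s_Q/N\qquad\text{on each }Q\in\cD_k .
\end{equation}
This holds for $k=0$. If it holds for $k$, then on $Q$ we have $|\eta_{k+1}-\eta_Q|\le2\delta s_Q$. Hence $1-|\eta_{k+1}|^2\ge(1-5\delta)s_Q\ge s_Q/2$. For a child $Q'$ we then get $r_{k+1}|\nabla\eta_{k+1}|\le\delta s_Q(1+\|D^2b\|_\infty)/N\le C_1\delta s_{Q'}/N$, which proves \eqref{eta}.

For $x'\in Q'$ we also have $\eta_{Q'}=\eta_Q+\delta s_Q\nabla b(w_Q)+O(s_Q/N)$. Therefore
\begin{equation}\label{ratio}
\frac{s_Q}{s_{Q'}}=1+2\delta\langle\eta_Q,\nabla b(w_Q)\rangle+O(\delta^2+1/N).
\end{equation}

Next, $\nabla\psi_{k+1}-\nabla\psi_k=\omega_k(\eta_{k+1}-\eta_k)$. Since $|\eta_j|<1$ and $\omega_j$ is non-increasing, summation by parts gives $|\nabla\psi_j-\nabla\psi_k|\le2\omega_k$ for $j\ge k$. So $\psi_k$ converges in $C^1$ to a function $\psi$. By Step 1,
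\begin{equation}\label{psi}
|\nabla\psi-\nabla\psi_k|\le2\omega_k,\qquad|\psi-\psi_{k+1}|\le\frac{C\omega_kr_k}{N},\qquad|D^2\psi_k|\le\frac{C\omega_k}{Nr_k},\qquad|D^2\psi_{k+1}|\le\frac{C\omega_k}{r_k}.
\end{equation}
At two points at distance $r\in[r_{k+1},r_k]$, the values of $\nabla\psi$ differ by at most $4\omega_{k+1}+Cr\omega_k/r_k\le C\omega(r)$. Thus $\psi\in C^{1,\omega}$. Moreover $\|\psi-\psi_0\|_{C^1}\le C\omega_0$, which is as small as we wish.

For $Q\in\cD_k$, let $\ell_Q$ be the affine function tangent to $\psi$ at $x_Q$, and put $\varphi_Q(w)=r_k^{-1}(\psi-\ell_Q)(x_Q+r_kw)$. By \eqref{psi},
\begin{equation}\label{phi}
\|\varphi_Q\|_{C^1(2Q_*)}\le C\omega_k,\qquad\varphi_Q=\text{affine}+\delta s_Q\omega_kb+O(\omega_k/N)\quad\text{on }Q_* .
\end{equation}
\medskip

\textit{Step 3}. (\textit{the densities}). The wall is now fixed. Take $(a_1,a_2)$ and $\eps$ as in the statement. Let $k_1$ be so large that
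\begin{equation}\label{freeze}
r_k\operatorname{Lip}(a_i)\le\omega_k/N\qquad\text{for }k\ge k_1,\ i=1,2 .
\end{equation}
We set $m^{k_1}=(1,1)$ and construct $m^{k+1}=m^k+\mathsf Tg_k$ recursively. For $Q\in\cD_k$ let
\[
U_Q=\{|x'-x_Q|_\infty\le r_k,\ |y-\psi(x')|\le2r_k\}.
\]
Let $\bar m_Q$ and $\hat m_Q$ be the values of $\frac12(m_1^k+m_2^k)$ and $\frac12(m_1^k-m_2^k)$ at $(x_Q,\psi(x_Q))$. The inductive hypothesis is that $m^k_1,m^k_2$ are positive and Lipschitz and that, for all $Q\in\cD_k$,
\begin{equation}\label{ind}
|\hat m_Q|\le\kappa\,\bar m_Q,\qquad r_k|\nabla m^k|\le\kappa^2\,\bar m_Q\quad\text{a.e.\ on }U_Q .
\end{equation}
It implies that $m_i^k=(1+O(\kappa))\bar m_Q$ on $U_Q$. Hence $\bar m_{\tilde Q}=(1+O(\kappa))\bar m_Q$ whenever $\tilde Q\in\cD_k$ and $U_{\tilde Q}$ meets $U_Q$.

Let $A^Q\in\Pi'$ be the pair $(a_1,a_2)(x_Q,\psi(x_Q))$, transformed by $J_p$ with $p=\nabla\psi(x_Q)$. Let $G_Q,H_Q,h_Q,q_Q,\gamma_Q$ be given by Lemma \ref{lem:cell} for $(A^Q,\eta_Q)$. We define
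\[
g_k=r_k^2\sum_{Q\in\cD_k}F_Q\Big(w_Q,\frac{y-\ell_Q(x')}{r_k}\Big),\qquad F_Q=\bar m_QG_Q-\hat m_QH_Q .
\]
By \eqref{phi}, the term of index $Q$ is supported in $U_Q$. By \eqref{freeze}, its image under $\mathsf T$ is
\begin{equation}\label{Tg}
(\Lambda_2F_Q,-\Lambda_1F_Q)\Big(w_Q,\frac{y-\ell_Q(x')}{r_k}\Big)+O(\bar m_Q\omega_k/N),\qquad\Lambda_i=A_i^Q:D^2 .
\end{equation}

We check the hypothesis for $k+1$. The sets $U_Q$ have bounded overlap, and the terms containing $G_Q$ have disjoint supports. By Lemma \ref{lem:cell}(i), for $N$ large,
\[
\tfrac12\bar m_Q\le m_i^{k+1}\le\tfrac32\bar m_Q,\qquad r_k|\nabla m^{k+1}|\le C\bar m_Q\qquad\text{on }U_Q .
\]
Outside these sets $m^{k+1}=m^k$, so positivity is preserved. If $Q'$ is a child of $Q$, then $U_{Q'}\subset U_Q$ and $\bar m_{Q'}\ge\frac12\bar m_Q$. The second bound in \eqref{ind} follows, because $C/N\le\kappa^2$.

Now consider a point of the wall above $Q$. By \eqref{phi}, \eqref{Tg} and Lemma \ref{lem:cell}(ii),
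\[
\tfrac12(m_1^{k+1}-m_2^{k+1})=\sum_{\tilde Q\in\cD_k}\chi(w_{\tilde Q})\Big(\tfrac12(m_1^k-m_2^k)-\hat m_{\tilde Q}\Big)+O(\omega_k\bar m_Q).
\]
By the gradient bound in \eqref{ind}, the right-hand side is $O(\kappa^2\bar m_Q)$. This gives the first bound in \eqref{ind} and completes the induction. The same formulae show that, on the wall above $Q$,
\begin{equation}\label{mult}
m_i^{k+1}=\bar m_Q\big(1+h_Q(w_Q)+O(\kappa)\big),\qquad i=1,2 .
\end{equation}
\medskip

\textit{Step 4}. (\textit{the mass on the wall}). With $\nu=(-\nabla\psi(x'),1)$, define
\[
e_k(x')=\big(a_1[\nu]\,m_1^k+a_2[\nu]\,m_2^k\big)(x',\psi(x')),\qquad M_Q=\int_Qe_k\ \ (Q\in\cD_k),\qquad M_k=\int_{\bT^n}e_k .
\]
Near $x_Q$ we have $a_i[\nu]=A_i^Q[(-\nabla\varphi_Q(w_Q),1)]+O(\omega_k/N)$. In particular,
\begin{equation}\label{MQ}
M_Q=(1+O(\kappa))\,\gamma_Q\bar m_Qr_k^n .
\end{equation}
Using \eqref{Tg}, then Lemma \ref{lem:cell}(iv), \eqref{phi} and $\omega_k^2\le\omega_k/N$, we obtain
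\begin{align*}
M_{k+1}-M_k&=\sum_{Q\in\cD_k}r_k^n\Big(I_{A^Q}(F_Q,\varphi_Q)+O(\bar m_Q\omega_k/N)\Big)\\
&=\omega_k\sum_{Q\in\cD_k}\gamma_Q\bar m_Qr_k^n\Big(\delta s_Q\int q_Qb+O(1/N)\Big).
\end{align*}
Every error here carries the factor $\omega_k$. Consequently,
\begin{equation}\label{mass}
|M_{k+1}-M_k|\le C\omega_kM_k,\qquad M_{k+1}\le M_k-\omega_k\Big(c_0\delta\sum_{Q\in\cD_k}s_QM_Q-C\kappa M_k\Big).
\end{equation}
\medskip

\textit{Step 5}. (\textit{the mass moves to cubes with little damping}). Put $Y_k=\sum_{Q\in\cD_k}M_Q/s_Q$. By \eqref{ratio}, \eqref{mult} and \eqref{MQ},
\[
Y_{k+1}=\sum_{Q\in\cD_k}\frac{M_Q}{s_Q}\Big(\int_{Q_*}(1+h_Q)\big(1+2\delta\langle\eta_Q,\nabla b\rangle\big)\ud w+O(\delta^2+\kappa)\Big).
\]
Since $\int\nabla b=0$, Lemma \ref{lem:cell}(iii) bounds the integral by $1-2c_0\delta|\eta_Q|^2=1-2c_0\delta+2c_0\delta s_Q$. We choose $\delta$ and then $N$ so that $C(\delta^2+\kappa)\le c_0\delta/12$ for the constants here and in \eqref{mass}. Then
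\[
Y_{k+1}\le(1-c_0\delta)Y_k+2c_0\delta M_k .
\]
By \eqref{mass}, $M_{k+1}/M_k\to1$. Dividing by $M_{k+1}$, we deduce that $\limsup_kY_k/M_k\le2$. By the Cauchy--Schwarz inequality, for all large $k$,
\begin{equation}\label{CS}
\sum_{Q\in\cD_k}s_QM_Q\ge\frac{M_k^2}{Y_k}\ge\frac{M_k}{3}.
\end{equation}
\medskip

\textit{Step 6}. (\textit{conclusion}). By \eqref{mass} and \eqref{CS}, $M_{k+1}\le(1-c_0\delta\omega_k/4)M_k$ for all large $k$. Since $\sum_k\omega_k=\infty$, we get $M_k\to0$.

Moreover, $\|g_k\|_{W^{2,1}}\le C\sum_Q\bar m_Qr_k^{n+1}\le Cr_kM_k$. As $M_{k_1}\le C$, $M_{k+1}\le2M_k$ and $r_{k+1}\le r_k/N$, we have $\sum_{k\ge k_1}\|g_k\|_{W^{2,1}}\le Cr_{k_1}$. The weights $a_i[\nu]$ are bounded away from zero. So $g=\sum_{k_1\le k<k_2}g_k$ satisfies \eqref{goal} if first $k_1$ and then $k_2$ is large enough.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

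\begin{proof}[{\bf Proof of Theorem \ref{thm:dini}}]
(i) Let $\Pi\subset\cP$ be a compact set containing the range of $(a_1,a_2)$, and let $\psi$ be given by Proposition \ref{prop:wall}. By Proposition \ref{prop:transp} and the density of $C^\infty$ in $C^1$, it suffices to show that $\Gamma_\psi$ is shielded.

Let $B$ be a ball of radius $\frac14$. Choose a periodic Lipschitz map $\Phi:\bR^d\to\bR^d$ that is the identity on $B$, and take $g$ satisfying \eqref{goal} for the pair $(a_1\circ\Phi,a_2\circ\Phi)$. On $B$ this pair coincides with $(a_1,a_2)$. For $\zeta=\zeta_0((y-\psi(x'))/r)$ we have
\[
\limsup_{r\to0}\|\zeta m\|_{W^{1,1}(B)}\le C_\psi\int_{\bT^n}(m_1+m_2)(x',\psi(x'))\,\ud x'\le C_\psi\eps ,
\]
where $C_\psi$ does not depend on $m$. Hence $\Gamma_\psi$ is shielded.

(ii) Let $\mathfrak d$ be the regularised distance of Appendix \ref{app:dist}. For $\lambda>0$ put
\[
u=U(|\mathfrak d|\wedge1),\qquad U(s)=\int_s^1\exp\Big(-\lambda\int_0^t\frac{\omega(r)}r\,\ud r\Big)\ud t .
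\]
Then $u$ is bounded and Lipschitz. By the Dini condition, $\{u>0\}=\{|\mathfrak d|<1\}$, and this set lies in a slab. We have $U''=\lambda|U'|\omega(s)/s$ and $\omega(s)/s\ge\omega(1)>0$. So, at points where $s=|\mathfrak d|\in(0,1)$,
\[
\cL^\alpha u\ge U''(s)\,a[\nabla\mathfrak d]-|U'(s)|\,|\cL^\alpha\mathfrak d|\ge|U'(s)|\,(c\lambda-C)\,\frac{\omega(s)}s ,
\]
with $c,C>0$ independent of $\lambda$ and $\alpha$. For $\lambda$ large, Lemma \ref{lem:barrier} applies.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:gen}}]
Let $\Pi_j$ be increasing compact sets whose interiors cover $\cP$. Let $\mathcal S_j$ be the set of periodic $j$-Lipschitz maps $\bR^d\to\Pi_j$, which is compact for locally uniform convergence. Let $\mathcal G_j$ be the set of $\psi\in C^1(\bT^n)$ such that, for every pair in $\mathcal S_j$, some $g$ satisfies \eqref{goal} with $\eps=1/j$.

For fixed $g$, condition \eqref{goal} is open jointly in $\psi$ and the pair. By compactness of $\mathcal S_j$, the set $\mathcal G_j$ is open. It is dense by Proposition \ref{prop:wall}, applied with any modulus whose Dini integral diverges. By Baire's theorem, $\mathcal G=\bigcap_j\mathcal G_j$ is a dense $G_\delta$.

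Under Assumptions \ref{A} and \ref{B}, each pair $(a_1\circ\Phi,a_2\circ\Phi)$ in the previous proof belongs to $\mathcal S_j$ for all large $j$. So for $\psi\in\mathcal G$ the wall is shielded, and hence transparent.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:dich}}]
In this setting (i) is the same as Assumption \ref{B}, so (i) implies (ii) by Theorem \ref{thm:gen}.

\textit{Step 1}. (\textit{(i) implies (iii)}). The matrices $a_1,a_2$ are linearly independent, so there is a quadratic polynomial $p$ with $\mathsf Tp=(-1,-1)$. Take $\beta\in C_c^\infty((-\frac12,\frac12)^d;[0,1])$ equal to $1$ near $[-\frac14,\frac14]^d$. Put $G=c\beta p$, with $c\in(0,1)$ so small that $|L_iG|\le1$. Choose $k$ with $(1-c)^k<\frac12$, and let $N=2^{k(d-1)+1}$.

Let $\mathcal C_0$ consist of the closed unit cube. To pass from $\mathcal C_j$ to $\mathcal C_{j+1}$, replace each cube by the concentric cube of half the side. When $k$ divides $j+1$, also split each new cube into $N^d$ equal closed cubes. Write $l_j$ for the side of the cubes of $\mathcal C_j$. Their total volume is $2^{-jd}$, and $l_{ki}=2^{-i(kd+1)}$. The limit set $K$ is Lebesgue-null and self-similar, and it satisfies the open set condition. Thus
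\[
\dim_HK=\frac{d\,(k(d-1)+1)}{kd+1}=d-1+\frac1{kd+1}.
\]

For $j_1<j_2=ki$, and writing $x_Q$ for the centre of $Q$, define
\[
g=\sum_{j_1\le j<j_2}(1-c)^{j-j_1}\sum_{Q\in\mathcal C_j}l_j^2\,G\Big(\frac{x-x_Q}{l_j}\Big),\qquad\zeta=\sum_{Q\in\mathcal C_{j_2}}\beta\Big(\frac{x-x_Q}{l_{j_2}}\Big).
\]
By induction on the number of generations, $m=(1,1)+\mathsf Tg$ is non-negative, and $m_1=m_2=(1-c)^{j_2-j_1}$ on the cubes of $\mathcal C_{j_2}$. Also $\zeta=1$ near $K$, and
\[
\|g\|_{W^{2,1}}\le C2^{-j_1d},\qquad\|\zeta m\|_{W^{1,1}}\le C(1-c)^{j_2-j_1}\,\frac{2^{-j_2d}}{l_{j_2}}=C(1-c)^{-j_1}\big(2(1-c)^k\big)^i .
\]
Taking first $j_1$ and then $i$ large shows that $K$ is shielded. By Proposition \ref{prop:transp} it is transparent.

\textit{Step 2}. (\textit{if (i) fails, so do (ii) and (iii)}). After a linear change of variables, every $\cL^\alpha$ is a positive multiple of $\Delta$. Let $K$ be the image of a wall, or of a compact set of dimension larger than $d-1$. In both cases there is a Lipschitz function $F$ on $\bR^d$ that is harmonic outside a compact subset $E$ of $K$, but not harmonic everywhere.

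In the first case, we use that a compact rectifiable set of positive and finite $(d-1)$-dimensional measure has positive Lipschitz harmonic capacity (see \cite{NTV}). In the second case, $F$ is the Newtonian or logarithmic potential of a Frostman measure of exponent larger than $d-1$, and it is superharmonic.

Take an open ball $B$ containing $E$, and containing $K$ in the second case. Let $\tilde F$ be the harmonic extension to $B$ of $F|_{\partial B}$, which is smooth up to the boundary. Put $u=\pm(F-\tilde F)\ind_B$. For a suitable sign, $u>0$ at some point outside $K$. Indeed, a wall is nowhere dense, and in the second case $F-\tilde F>0$ throughout $B$. By Lemma \ref{lem:barrier}, $K$ is not transparent.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:val}}]
Replacing $\tau$ by $\tau\wedge\rho$ and using $g_1\le g_2$ gives the inequality $\le$. For the converse, fix $(\tau,\alpha,\xi)$ with $V_T(\xi)\le z$, and freeze $\xi$ after time $T$. We approximate $(\alpha,\xi)$ by a control that avoids $\Gamma=\Gamma_\psi$.

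Fix $\eps,r\in(0,1)$. Let $\xi^\eps$ be the left-continuous step process that jumps to $\xi_{t+}$ whenever $\xi_{t+}$ is more than $\eps$ away from its current value. It has finitely many jumps, $|\xi-\xi^\eps|\le\eps$, and $V_\infty(\xi^\eps)\le z$. As $\Gamma$ is transparent and $\pi_\Gamma$ is Lipschitz, we have $\pi_\Gamma\equiv0$, so Lemma \ref{lem:restart} is available.

The new process $X'$ makes the jumps of $(1-\eps)\xi^\eps$, and between them it alternates two phases. In a \emph{far} phase we use $\alpha$ and no extra fuel, until the distance from $\Gamma$ is at most $r$. In the $j$-th \emph{near} phase we use Lemma \ref{lem:restart} with fuel $2^{-j}\eps z$, until $X'_{t+}$ is at distance at least $2r$ from $\Gamma$. We start with a near phase. Each jump of $\xi^\eps$ interrupts the current phase and starts a new near phase at the landing point.

The phases do not accumulate, because the coefficients and the fuel are bounded and every completed far phase moves the process by at least $r$. The resulting control $(\alpha',\xi')$ avoids $\Gamma$, and $V_\infty(\xi')\le z$.

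Let $\psi^r$ be the mollification of $\psi$ at scale $r$, so that $|\psi-\psi^r|\le Cr$ and $r\|D^2\psi^r\|_\infty\to0$. Choose a smooth convex $U$ with $|U'|\le Cr$ and $U''(y-\psi^r(x'))\ge1$ within distance $2r$ of $\Gamma$. It\^o's formula for $U(y-\psi^r(x'))$ along $X'$ gives
\[
\bE\int_0^T\ind_{\{\alpha_t'\ne\alpha_t\}}\ud t\le Cr\big(1+z+\|D^2\psi^r\|_\infty\big)\longrightarrow0\qquad\text{as }r\to0 .
\]
Since $|\xi'-\xi|\le\eps(1+2z)$, Gronwall's lemma yields $\bE[\sup_{t\le T}|X_t'-X_t|^2]\to0$ as $\eps,r\to0$. The new process has $\rho=T$. Therefore the reward of $(\tau,\alpha',\xi')$ in $\bR^d\setminus\Gamma$ converges to the reward of $(\tau,\alpha,\xi)$ in $\bR^d$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:pde}}]
The sets constructed above are closed, null and shielded. For continuous functions and a linear elliptic operator with constant coefficients, viscosity and distributional subsolutions coincide. Lemma \ref{lem:ext} with $\lambda=0$ therefore shows that $(L_1+L_2)u\ge0$ in $D$ in the viscosity sense.

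We now use the following result of \cite[Section 1.2]{CLN}, stated there for supersolutions. Let $u$ be a continuous viscosity subsolution of a linear uniformly elliptic equation in $D$. If $u$ is a viscosity subsolution of a second continuous degenerate elliptic equation outside a closed null set, then it is a subsolution of that equation in all of $D$. Applying this to each operator $a(\alpha):D^2$ proves the claim.
\end{proof}

\appendix

\section{Two computations}

\subsection{Proof of Lemma \ref{lem:cell}}\label{app:cell}
Write $\Lambda_i=\gamma_i(\partial_y^2+2P_i\partial_y+S_i)$, where $P_i$ and $S_i$ are homogeneous operators in $w$ of orders $1$ and $2$. We use the same letters for the corresponding linear and quadratic forms. Put
\[
P=P_2-P_1,\qquad S=S_2-S_1,\qquad E=P_1S_2-P_2S_1,\qquad R=S^2-4PE .
\]
A direct expansion gives
\[
R=(S-2PP_1)^2+4P^2(S_1-P_1^2).
\]
By ellipticity, $S_1-P_1^2$ is positive definite. As $A_1$ and $A_2$ are not proportional, $P$ and $S$ are not both zero. So $R$ is a non-negative, non-zero form of degree $4$.

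By Plancherel's theorem, $\int\phi\,R\phi>0$ for every non-zero $\phi\in C_c^\infty(\bR^n)$. By compactness of $\Pi'$ and of the unit sphere, there is $c_1>0$ such that
\begin{equation}\label{Rpos}
\int b\,Rb\ge c_1,\qquad\int\langle\eta,\nabla b\rangle\,R\langle\eta,\nabla b\rangle\ge c_1|\eta|^2 .
\end{equation}

Let $F=\zeta_0(y)\big(F_0+yF_1+\frac12y^2F_2\big)$ with $F_j\in C_c^\infty(2Q_*)$. On $\{y=0\}$ we have $\Lambda_iF=\gamma_i(F_2+2P_iF_1+S_iF_0)$, and hence
\begin{equation}\label{trace}
\frac{\Lambda_2F}{\gamma_2}-\frac{\Lambda_1F}{\gamma_1}=2PF_1+SF_0,\qquad\partial_y\Big(\frac{\Lambda_2F}{\gamma_2}-\frac{\Lambda_1F}{\gamma_1}\Big)=2PF_2+SF_1 .
\end{equation}
We expand $I_A(F,\varphi)/(\gamma_1\gamma_2)$ in $\varphi$, using $A_i[\nu]=\gamma_i\big(1-2P_i(\nabla\varphi)+S_i(\nabla\varphi)\big)$. The term of order zero is $\int(2PF_1+SF_0)=0$. After an integration by parts, the linear term is the integral of $\varphi$ against
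\[
2PF_2+SF_1+2P_1(F_2+2P_2F_1+S_2F_0)-2P_2(F_2+2P_1F_1+S_1F_0)=SF_1+2EF_0 .
\]
Thus, for $\|\varphi\|_{C^1}\le1$,
\begin{equation}\label{expand}
I_A(F,\varphi)=\gamma_1\gamma_2\int\varphi\,(SF_1+2EF_0)+O\big(\|F\|_{C^4}\|\varphi\|_{C^1}^2\big).
\end{equation}

For $H$ we take $F_0=F_1=0$ and $F_2=2\chi/\gamma$. Then $\Lambda_1H+\Lambda_2H=2\chi$ on $\{y=0\}$, and the linear term in \eqref{expand} vanishes.

For $G$ we fix $t>0$ and take
\[
\phi_1=-t\langle\eta,\nabla b\rangle,\qquad\phi_2=-tb,\qquad F_0=S\phi_1-2P\phi_2,\qquad F_1=-2E\phi_1+S\phi_2 .
\]
These choices give
\[
2PF_1+SF_0=R\phi_1,\qquad SF_1+2EF_0=R\phi_2 .
\]
We then set $F_2=-\gamma^{-1}\sum_i\gamma_i(2P_iF_1+S_iF_0)$, so that $\Lambda_1G+\Lambda_2G=0$ on $\{y=0\}$. By \eqref{trace} and \eqref{expand}, the identity for $G$ in (ii) and the estimate in (iv) hold with
\[
h=\frac{\gamma_1\gamma_2}{\gamma}R\phi_1,\qquad q=\frac{\gamma_1\gamma_2}{\gamma}R\phi_2 .
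\]
Both functions are orthogonal to affine functions, since $R$ has order $4$. Finally we choose $t$, depending only on $\Pi'$, so small that (i) holds. The inequalities in (iii) and (iv) follow from \eqref{Rpos}.\qed

\subsection{The regularised distance}\label{app:dist}
We recall the construction of \cite{Lie}. Let $\psi\in C^{1,\omega}(\bT^n)$, let $\phi$ be a standard mollifier on $\bR^n$, and put
\[
\Psi(x',s)=\int\psi(x'-\theta sw)\,\phi(w)\,\ud w ,
\]
with $\theta\in(0,1)$ so small that $|\partial_s\Psi|\le\frac12$. The function $\Psi$ is $C^1$, and it is smooth for $s\ne0$. To estimate $D^2\Psi$, put one derivative on $\psi$, subtract the constant $\nabla\psi(x')$, and put the other derivative on the kernel. This gives $|D^2\Psi|\le C\omega(|s|)/|s|$.

The equation $y=s+\Psi(x',s)$ defines a Lipschitz function $s=\mathfrak d(x',y)$. It vanishes exactly on $\Gamma_\psi$, is smooth elsewhere, and differs from $y$ by a bounded amount. By implicit differentiation,
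\[
\partial_y\mathfrak d\ge\tfrac23,\qquad|D^2\mathfrak d|\le C\,\frac{\omega(|\mathfrak d|)}{|\mathfrak d|}\qquad\text{outside }\Gamma_\psi .
\]

\begin{thebibliography}{99}
\bibitem{AN} D.~Apushkinskaya and A.~Nazarov. A counterexample to the Hopf--Oleinik lemma (elliptic case). \emph{Anal.\ PDE}, 9, 2016.
\bibitem{Ast} K.~Astala. Area distortion of quasiconformal mappings. \emph{Acta Math.}, 173, 1994.
\bibitem{BdF} P.~Bank and F.~de Feo. Duality methods in stochastic optimal control. arXiv:2602.17823, 2026.
\bibitem{CFK} L.~Caffarelli, E.~Fabes and C.~Kenig. Completely singular elliptic-harmonic measures. \emph{Indiana Univ.\ Math.\ J.}, 30, 1981.
\bibitem{CLN} L.~Caffarelli, Y.~Y.~Li and L.~Nirenberg. Some remarks on singular solutions of nonlinear elliptic equations III: viscosity solutions including parabolic operators. \emph{Comm.\ Pure Appl.\ Math.}, 66, 2013. arXiv:1101.2833.
\bibitem{Cal} A.~P.~Calder\'on. Cauchy integrals on Lipschitz curves and related operators. \emph{Proc.\ Nat.\ Acad.\ Sci.\ USA}, 74, 1977.
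\bibitem{DT} D.~D\k{a}browski and X.~Tolsa. The measures with $L^2$-bounded Riesz transform and the Painlev\'e problem. arXiv:2402.08615, 2024.
\bibitem{DaM} G.~David and P.~Mattila. Removable sets for Lipschitz harmonic functions in the plane. \emph{Rev.\ Mat.\ Iberoam.}, 16, 2000.
\bibitem{DM} T.~De Angelis and A.~Milazzo. Dynamic programming principle for classical and singular stochastic control with discretionary stopping. arXiv:2111.09608, 2021.
\bibitem{FV} W.~H.~Fleming and D.~Vermes. Convex duality approach to the optimal control of diffusions. \emph{SIAM J.\ Control Optim.}, 27, 1989.
\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{HL} F.~R.~Harvey and H.~B.~Lawson. Removable singularities for nonlinear subequations. \emph{Indiana Univ.\ Math.\ J.}, 63, 2014.
\bibitem{HS} U.~G.~Haussmann and W.~Suo. Singular optimal stochastic controls II: dynamic programming. \emph{SIAM J.\ Control Optim.}, 33, 1995.
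\bibitem{KS} T.~G.~Kurtz and R.~H.~Stockbridge. Stationary solutions and forward equations for controlled and singular martingale problems. \emph{Electron.\ J.\ Probab.}, 6, 2001.
\bibitem{Lab} D.~A.~Labutin. Removable singularities for fully nonlinear elliptic equations. \emph{Arch.\ Ration.\ Mech.\ Anal.}, 155, 2000.
\bibitem{Lie} G.~M.~Lieberman. Regularized distance and its applications. \emph{Pacific J.\ Math.}, 117, 1985.
\bibitem{MY} J.~Ma and J.~Yong. Dynamic programming for multidimensional stochastic control problems. \emph{Acta Math.\ Sin.}, 15, 1999.
\bibitem{MMS} L.~Modica, S.~Mortola and S.~Salsa. A nonvariational second order elliptic operator with singular elliptic measure. \emph{Proc.\ Amer.\ Math.\ Soc.}, 84, 1982.
\bibitem{Nash} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann.\ of Math.}, 60, 1954.
\bibitem{NTV} F.~Nazarov, X.~Tolsa and A.~Volberg. The Riesz transform, rectifiability, and removability for Lipschitz harmonic functions. \emph{Publ.\ Mat.}, 58, 2014.
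\bibitem{Orn} D.~Ornstein. A non-inequality for differential operators in the $L_1$ norm. \emph{Arch.\ Ration.\ Mech.\ Anal.}, 11, 1962.
\bibitem{Sh} R.~Shankar. Removing singularities for fully nonlinear PDEs. arXiv:2411.17133, 2024.
\bibitem{Wid} K.-O.~Widman. Inequalities for the Green function and boundary continuity of the gradient of solutions of elliptic differential equations. \emph{Math.\ Scand.}, 21, 1967.
\end{thebibliography}

\end{document}
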